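# Multi-Pass Hypothesis Testing with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much working memory a learner saves by reading its data several times. The task is to decide which of two distributions generated $n$ samples, using $m$ memory states and $p$ passes. For every pair of distributions we determine the sample complexity, up to universal constants and a change of $m$ by a factor subpolynomial in the unconstrained sample size. To this precision, memory and passes enter only through $m^p$. In particular, detecting a coin bias $n^{-\beta}$, with $1/3<\beta<1/2$, takes
$$(1+o(1))\,\frac{3\beta-1}{p}\,\log_2 n$$
bits of memory for every $p=o(\log n/\log\log n)$. This saving depends on replaying the data in the same order. If the samples are reshuffled between passes, the memory needed becomes $\Theta(\min\{3\beta-1,1/p\}\log n)$, which can be larger by a factor of order $p$.

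## I. Introduction

Many learning systems sweep repeatedly over stored data while carrying only a small working state. Examples include training over several epochs, streaming from external storage, and circulating a short message around a ring of sensors. In all of them, samples, memory and passes can be traded against each other. The most basic setting in which to ask for the exchange rate is a test between two known distributions.

For a single pass, the question goes back to Cover and Hellman [1], [2], and it reappears in the analysis of tandem networks [3]; see [4] for a survey. Its best studied instance is the *coin problem*, where the samples are Bernoulli with mean $1/2\pm\epsilon$ [5], [6]. Braverman, Garg and Woodruff [7] showed that $\Omega(\log n)$ bits are needed when $\epsilon$ has order $n^{-1/2}$. For $\epsilon=n^{-\beta}$, Braverman, Garg and Zamir [8] found a threshold: $O(\log n)$ states suffice if $\beta<1/3$, while $n^{\Omega(1)}$ states are necessary if $\beta>1/3$.

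Several passes are harder to analyze, because the state is then correlated with samples that have yet to be read in the current pass. Lower bounds are available for high-dimensional tasks such as parity learning [9]. For coins, the strongest result we know is due to Braverman, Garg, Li, Wang, Woodruff and Zhang [10]. They prove that computing the majority of $n$ random bits in $p$ passes takes $\Omega((\log n)/p)$ bits, which corresponds to a bias of order $n^{-1/2}$. To our knowledge, the multi-pass memory complexity has remained open for $1/3<\beta<1/2$ and for general distributions, as has the leading constant for majority.

We resolve these questions as follows.

1. We give a multi-pass test for an arbitrary pair of distributions, together with a converse. They show that $p$ passes with $m$ states are essentially equivalent to one pass with $m^p$ states (Propositions 1 and 2).
2. We obtain the memory complexity of the multi-pass coin and majority problems, including the leading constants (Propositions 3 and 4).
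3. We determine, up to universal constants, the memory complexity of the coin problem when the data are reshuffled before each pass (Proposition 5).

*Outline.* Section II defines the model, and Section III constructs the test. Section IV proves the general bounds. Section V treats coins, with and without reshuffling.

*Notation.* The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$ and $y_+=\max\{y,0\}$. Expectation under hypothesis $j$ is $\mathbb E_j$. For a matrix, $\|\cdot\|$ is the largest absolute row sum, which is submultiplicative.

## II. Problem Formulation

An $(n,m,p)$*-test* has $m\ge2$ states. Starting from a fixed state $v_{1,0}$, it performs the updates
$$v_{k,i}=F_{k,i}(v_{k,i-1},X_i),\qquad v_{k+1,0}=v_{k,n},$$
for passes $k=1,\dots,p$ and positions $i=1,\dots,n$. Its decision is a function of $v_{p,n}$.

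**Assumption 1 (Samples).** Under hypothesis $j\in\{0,1\}$, the samples $X_1,\dots,X_n$ are i.i.d. with a known law $P_j$, and $P_0\ne P_1$.

**Assumption 2 (Memory).** Only the state counts as memory. The updates are arbitrary measurable maps and may depend on a read-only random string.

**Assumption 3 (Order).** Every pass presents the samples in the same order.

Assumption 2 is the branching program convention of [5]–[8], in which the clock is free. Assumption 3 is the usual multi-pass streaming model, and we drop it in Section V-C.

A test is *successful* if both error probabilities are at most $1/3$. Let $n^*(m,p)$ be the least $n$, and $s^*(n,p)$ the least $\log_2m$, for which a successful test exists. The *advantage* of a test is one minus the sum of its error probabilities. The random string can always be fixed without decreasing the advantage. For lower bounds it therefore suffices to rule out deterministic tests with advantage at least $1/3$.

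To describe the distributions, let $M=(P_0+P_1)/2$ and write
$$dP_1=(1+\xi)\,dM,\qquad dP_0=(1-\xi)\,dM,$$
so that $|\xi|\le1$ and $\mathbb E_M\xi=0$. Define
$$V(u)=\mathbb E_M[\xi^2;|\xi|\ge u],\qquad J(w)=\sup_{0<u\le1}\min\{1,wu\}\,V(u),$$
and $\Lambda=\lceil\log_2(4/V(0))\rceil\ge2$.

The quantity $V(0)$ is comparable to the squared Hellinger distance, so $\Theta(1/V(0))$ samples are needed with unlimited memory. The function $J(w)$ discounts evidence that is too fine for a counter with $w$ states. We will show that $n^*(m,p)$ is essentially $1/J(m^p)$.

## III. Algorithm

With unlimited memory, one would add up integer scores of the samples and compare the total with a threshold. Two obstacles prevent this when $m$ is small.

### A. Challenges

*(i) The total does not fit in memory.* Each pass can compute the total modulo a different prime, but storing all the residues would cancel the saving. We combine them into one approximate phase using the fractional form of the Chinese remainder theorem. Sinha and Thathachar [11] used this device for threshold functions.

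*(ii) Extra samples enlarge the total.* To turn surplus samples into a memory saving, we first condense blocks of samples into more strongly biased signs. We follow the recursive amplification of [8], [12], including the idea from [8] of avoiding a recursion stack.

### B. Algorithm

A *routine* of length $\ell$ and width $a$ reads $\ell$ samples once, using $a$ states. Its last update emits an integer $Y$, which it need not store. A $\gamma$*-routine* emits $Y\in\{-1,1\}$ with $\mathbb E_1Y=\gamma=-\mathbb E_0Y$. Different blocks of samples use independent parts of the random string, and each block reuses its part in every pass.

Given a routine with $\Delta=\mathbb E_1Y-\mathbb E_0Y>0$ and a number $N$ of blocks, choose distinct primes $q_1,\dots,q_p$ with product $Q\ge2N\Delta$. Set $\lambda=\lfloor Q/(2N\Delta)\rfloor$. The integers $Q/q_k$ have no common factor, so there are integers $c_k$ with $\sum_kc_k/q_k=\lambda/Q$.

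> **Algorithm 1: Phase accumulation**
>
> 1. Set $z=0$.
> 2. For each pass $k=1,\dots,p$:
>    - *Exact accumulation.* On each of the $N$ blocks, compute $Y$ and set $z\leftarrow(z+c_kY)\bmod q_k$.
>    - *Requantization.* If $k<p$, set $z\leftarrow\operatorname{round}(zq_{k+1}/q_k)\bmod q_{k+1}$.
> 3. Output the $j$ for which $\varphi_j=\lambda N\,\mathbb E_jY/Q$ is closest to $z/q_p$ on the circle $\mathbb R/\mathbb Z$.

> **Algorithm 2: Bias amplification**
>
> *Input:* a $\gamma$-routine and an integer gain $g\ge2$ with $g\gamma\le1/4$.
>
> 1. Set $Z=0$.
> 2. Repeat $16g^2$ times:
>    - *Selection.* Label the next $24g+1$ blocks by $-12g,\dots,12g$. Run the routine on block $Z$ to obtain $Y$, and skip the other blocks.
>    - *Update.* If $|Z|<12g$, set $Z\leftarrow Z+Y$.
> 3. Emit a random sign with conditional mean $g\gamma Z/\mathbb E_1Z$.

*Algorithm 1.* Arithmetic within a pass is exact. The rounding error therefore grows with the number of passes, and not with the number of samples.

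**Lemma 1 (Phase error).** Consider a routine of length $\ell$ and width $a$ whose output has variance at most $\sigma^2$ under both hypotheses. Let $N\ge400\sigma^2/\Delta^2$ and $Q_0\ge\max\{1,2N\Delta\}$. For suitable primes, Algorithm 1 uses $N\ell$ samples and at most $Cap^2Q_0^{1/p}$ states, and both its errors are at most $1/6$.

*Proof.* Let $x=Cp^2Q_0^{1/p}$. For large $C$, Chebyshev's prime estimates give $p$ primes in $[x,2x]$. Each is at least $8p$, and their product is at least $Q_0$. The register and the routine together use at most $2ax$ states.

Let $T$ be the sum of the $N$ outputs, which is the same in every pass. Pass $k$ adds exactly $c_kT/q_k$ to the phase $z/q_k$, modulo one. The requantizations move the phase by at most $\sum_{k\ge2}1/(2q_k)<1/16$ in total. Hence the final phase is at distance less than $1/16$ from $\lambda T/Q$.

The distance between $\varphi_0$ and $\varphi_1$ is $\lambda N\Delta/Q\in[1/4,1/2]$. The variance of $\lambda T/Q$ is at most $\sigma^2/(4N\Delta^2)\le1/1600$. Under hypothesis $j$, it thus deviates from $\varphi_j$ by more than $1/16$ with probability at most $256/1600<1/6$. Otherwise the decision is correct. ∎

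*Algorithm 2.* While the inner routine runs, the clock identifies $Z$. As a result, the widths of nested routines add instead of multiplying.

**Lemma 2 (Amplification).** Given a $\gamma$-routine of length $\ell$ and width $a$, Algorithm 2 is a $g\gamma$-routine of length at most $400g^3\ell$ and width at most $a+50g$.

*Proof.* There are $16g^2(24g+1)\le400g^3$ blocks. Within a repetition, the algorithm stores the old value of $Z$ before the selected block, the inner state during it, and the new value of $Z$ after it. This takes $a+2(24g+1)$ states.

The selected signs are i.i.d., and their total drift is at most $16g^2\gamma\le4g$. Reaching $\pm12g$ therefore requires a centered deviation of at least $8g$. By Kolmogorov's inequality, this has probability at most $1/4$. The expected number of steps taken is then at least $12g^2$, and Wald's identity gives $\mathbb E_1Z\ge12g^2\gamma$. Since $|Z|\le12g$, the conditional mean in step 3 lies in $[-1,1]$. Finally, $\mathbb E_0Z=-\mathbb E_1Z$ by symmetry. ∎

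### C. Alternative implementations

*Positional digits.* One could try to compute one digit of the total in each pass. The higher digits depend on carries, however, and recomputing the carries requires storing the lower digits again.

*Selecting blocks with the register.* The selection step of Algorithm 2 cannot be applied to $z$, since different passes would then add up different blocks. The width of the routine thus multiplies the size of the register, and we must keep it small.

## IV. Sample Complexity Analysis

We first tune the two algorithms, and then show that no test does substantially better.

**Proposition 1 (Achievability).** Let Assumptions 1–3 hold, and set $\Gamma=C\Lambda^42^{11\sqrt{\Lambda/p}}$ for a sufficiently large $C$. If $w\ge1$, $nJ(w)\ge3000$ and $m\ge\Gamma w^{1/p}$, then there is a successful deterministic $(n,m,p)$-test.

*Proof.* It suffices to achieve both errors at most $1/6$ and then fix the random string.

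Choose $u$ with $\min\{1,wu\}V(u)\ge J(w)/2$. If $u<\sqrt{V(0)}/2$, raise it to that value, where $V(u)\ge3V(0)/4$. Writing $V=V(u)$ and $R=nV$, we obtain
$$2^{-\Lambda/2}\le u\le1,\qquad R\ge1000,\qquad 1/u\le Rw. \tag{1}$$

*Direct summation.* Let $Y$ be the unbiased random rounding of $\xi\mathbf 1_{\{|\xi|\ge u\}}/u$ to an adjacent integer. Then $\Delta=2V/u$. Also $|Y|\le2|\xi|\mathbf 1_{\{|\xi|\ge u\}}/u$, so $\mathbb E_jY^2\le8V/u^2$. Lemma 1 applies with $a=\ell=1$, $N=\lceil800/V\rceil\le n$ and $Q_0=3204/u$.

If $p>\Lambda$, we use only $\Lambda$ passes, and $C\Lambda^2$ states suffice. If $p\le\Lambda$ and $R<2^{17}\Lambda$, then $Q_0\le C\Lambda w$ by (1), and $C\Lambda^3w^{1/p}$ states suffice. We may now assume that $p\le\Lambda$ and $R\ge2^{17}\Lambda$.

*Extracting a sign.* We use a dyadic argument familiar from one-bit quantization [13]. Split $\{|\xi|\ge u\}$ by sign and by dyadic magnitude into at most $2\Lambda$ sets. After exchanging the hypotheses if necessary, there is $u'\in[u,1]$ such that $B=\{u'\le\xi<2u'\}$ has mass
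$$\rho=M(B)\ge V/(8\Lambda u'^2).$$
This set satisfies $P_1(B)-P_0(B)\ge2\rho u'$ and $P_1(B)\le2\rho$.

Let $O$ indicate that at least one of $\ell_0=\lceil1/(4\rho)\rceil$ samples lies in $B$, and put $o_j=\mathbb E_jO$. The mean value theorem and Bernoulli's inequality give
$$o_1-o_0\ge2\ell_0\rho u'\,(1-P_1(B))^{\ell_0-1}\ge u'/4.$$
Emit a sign with conditional mean $\frac{u'}{4(o_1-o_0)}\big(O-\frac{o_0+o_1}2\big)$. This is a $\gamma_0$-routine of width two, with $\gamma_0=u'/8$ and $\ell_0/\gamma_0^2\le1024\Lambda/V$.

*Amplifying.* Set $g=2^{\lceil\sqrt{\Lambda/p}\rceil}$ and $\gamma_d=g^d\gamma_0$. Take the largest $d\ge0$ such that
$$\gamma_d\le1/4\quad\text{and}\quad2^{17}\Lambda(400g)^d\le R. \tag{2}$$
Since $g^d\le2/u\le2^\Lambda$, we have $d\le\sqrt{\Lambda p}\le\Lambda$. Applying Lemma 2 $d$ times gives a $\gamma_d$-routine of width at most $51g\Lambda$.

Use this routine in Lemma 1 with $N=\lceil100/\gamma_d^2\rceil$ and $Q_0=404/\gamma_d$. By (2), the number of samples is at most
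$$101\,\ell_0\gamma_0^{-2}(400g)^d\le n.$$
One of the conditions in (2) fails at $d+1$. If it is the first, then $Q_0\le Cg$. If it is the second, then $Q_0\le C\Lambda g\,400^d/(Ru)$. By (1), in both cases $Q_0\le C\Lambda g\,400^dw$. The number of states is therefore at most
$$C\Lambda^4g^2\,400^{d/p}w^{1/p}\le\Gamma w^{1/p}.\qquad∎$$

For the converse, we split a multi-pass computation into $m^p$ one-pass events by fixing the states between passes. This decomposition is standard, but bounding each event by the same amount would lose a power of $m^p$. We need a bound that scales with the probability of the event. The next lemma obtains one by combining an entropy identity, as in [14], with a count of the collisions between two independent runs.

**Lemma 3 (Conditional bias).** Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, and let $\zeta$ satisfy
$$\mathbb E_\mu\zeta=0,\qquad|\zeta|\le b,\qquad\sup_{u>0}u\,\mathbb E_\mu[\zeta^2;|\zeta|\ge u]\le\kappa. \tag{3}$$
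Let $A$ be an event of probability $e^{-L}>0$, determined by the final state of a deterministic one-pass program with $w$ states. Then
$$\sum_{i=1}^n\big|\mathbb E[\zeta(X_i)\mid A]\big|\le4(\kappa nwL^2)^{1/3}+3bL.$$

*Proof.* Write $v_i=F_i(v_{i-1},X_i)$ for the state. Let $h_i(v)$ be the probability of $A$ when the program is started from $v$ after position $i$. Call $e=(i,v)$ a *node* if $\pi_e=\Pr(v_{i-1}=v\mid A)>0$. There are at most $nw$ nodes. For each, define
$$y_e(x)=\frac{h_i(F_i(v,x))}{h_{i-1}(v)}-1,\qquad D_e=\mathbb E_\mu[(1+y_e)\ln(1+y_e)],\qquad T_e=\mathbb E_\mu|y_e|.$$
Given $A$ and any prefix leading to $v$, the sample $X_i$ has density $1+y_e$ with respect to $\mu$. The sum to be bounded is thus at most $\sum_e\pi_e|\mathbb E_\mu\zeta y_e|$.

*Entropy.* Conditioned on $A$, the process $G_i=\ln h_i(v_i)$ starts at $-L$ and ends at $0$. Its expected increment at node $e$ is $D_e\ge0$. Hence it is a submartingale, and
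$$\sum_e\pi_eD_e=L. \tag{4}$$

*Collisions.* Let $G'$ come from an independent run, also conditioned on $A$. Given both pasts, Jensen's inequality yields
$$\mathbb E\max\{G_i,G_i'\}\ge\mathbb E\max\{G_i,G'_{i-1}\}\ge\max\{G_{i-1},G'_{i-1}\}.$$
With probability $\pi_e^2$ both runs are at node $e$. In that case $G_{i-1}=G'_{i-1}$, and the slack in the second inequality is
$$\mathbb E_\mu\big[(1+y_e)(\ln(1+y_e))_+\big]\ge\mathbb E_\mu(y_e)_+=T_e/2.$$
The maximum also starts at $-L$ and ends at $0$, so
$$\sum_e\pi_e^2T_e\le2L. \tag{5}$$

*Combination.* For $y\ge-1$ we have $(1+y)\ln(1+y)-y\ge\frac13\min\{y^2,|y|\}$. Therefore $\mathbb E_\mu[y_e^2;y_e\le1]$ and $\mathbb E_\mu[y_e;y_e>1]$ are both at most $3D_e$. On $\{y_e\le1\}$, separate $|\zeta|<u$ from $|\zeta|\ge u$, and apply Cauchy–Schwarz to the latter part. This gives
$$|\mathbb E_\mu\zeta y_e|\le uT_e+\sqrt{3\kappa D_e/u}+3bD_e.$$
Nodes with $y_e=0$ almost surely contribute nothing. For the others, take $u=(3\kappa D_e/T_e^2)^{1/3}$ to get
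$$\pi_e|\mathbb E_\mu\zeta y_e|\le2(3\kappa)^{1/3}(\pi_eD_e)^{1/3}(\pi_e^2T_e)^{1/3}+3b\,\pi_eD_e.$$
Sum over the nodes, using Hölder's inequality with exponents $(3,3,3)$ together with (4) and (5). The claim follows because $2\cdot6^{1/3}<4$. ∎

**Lemma 4 (Multi-pass correlation).** Let the samples and $\zeta$ be as in Lemma 3. Let $f$, with $|f|\le1$, be a function of the final state of a deterministic $(n,m,p)$-test. With $H=p\ln m$,
$$\sum_{i=1}^n\big|\mathbb E[f\zeta(X_i)]\big|\le4(\kappa nm^pH^2)^{1/3}+3bH.$$

*Proof.* Partition the inputs by the tuple $(s_1,\dots,s_p)$ of states at the ends of the passes. There are at most $m^p$ cells, and $f$ is constant on each.

To recognize a cell in one pass, run the $p$ passes in parallel from $(v_{1,0},s_1,\dots,s_{p-1})$, and check that they end in $(s_1,\dots,s_p)$. By induction on the pass, this accepts exactly the cell. It uses $m^p$ states.

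Now apply Lemma 3 to each cell of positive probability and average. The mean of $L$ is the entropy of the partition, which is at most $H$. By concavity, the mean of $L^{2/3}$ is at most $H^{2/3}$. ∎

**Proposition 2 (Converse).** Under Assumptions 1–3, every successful $(n,m,p)$-test satisfies
$$n\,J\big(200\,m^p(p\ln m)^2\big)\ge10^{-5}.$$

*Proof.* Fix a deterministic test with output $f\in\{0,1\}$ and advantage at least $1/3$. Let $H=p\ln m$, $r=1/(200m^pH^2)$ and $J=J(1/r)$. By the definition of $J$,
$$V(r)\le J,\qquad uV(u)\le rJ\quad\text{for }0<u\le r. \tag{6}$$

*Removing large scores.* Put $\bar\xi=\xi\mathbf 1_{\{|\xi|<r\}}$, $\nu=\mathbb E_M\bar\xi$ and $\eta=\bar\xi-\nu$. Then $|\eta|\le2r\le1/2$, so $d\mu_t=(1+t\eta)\,dM$ is a probability measure for $|t|\le1$.

The function $\xi-\eta$ is the centered version of $\xi\mathbf 1_{\{|\xi|\ge r\}}$. Hence $\chi^2(P_1\|\mu_1)$ and $\chi^2(P_0\|\mu_{-1})$ are at most $2J$. Relative entropy is at most $\chi^2$, so Pinsker's inequality shows that replacing $(P_1,P_0)$ by $(\mu_1,\mu_{-1})$ changes the advantage by at most $2\sqrt{nJ}$.

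*Checking condition (3).* We have $|\nu|\le r$. Also $\nu=-\mathbb E_M[\xi;|\xi|\ge r]$, so $\nu^2\le J$ and $|\nu|^3\le rJ$. Separating $|\bar\xi|\le|\nu|$ from $|\bar\xi|>|\nu|$ gives, for every $u>0$,
$$u\,\mathbb E_M[\eta^2;|\eta|\ge u]\le8|\nu|^3+4u\,\mathbb E_M[\bar\xi^2;|\bar\xi|\ge u/2]\le16rJ.$$
The last step uses (6) when $u/2\le r$; otherwise the expectation vanishes. Since $1+t\eta\ge1/2$, the function $\zeta_t=\eta/(1+t\eta)$ satisfies (3) under $\mu_t$, with $b=4r$ and $\kappa=64rJ$.

*Interpolating.* By Lemma 4,
$$\Big|\frac{d}{dt}\mathbb E_{\mu_t^n}f\Big|=\Big|\sum_i\mathbb E_{\mu_t^n}[f\zeta_t(X_i)]\Big|\le16(nJ/200)^{1/3}+12rH.$$
Here $12rH<0.045$. Integrating over $[-1,1]$ yields
$$1/3\le5.5(nJ)^{1/3}+0.09+2\sqrt{nJ},$$
which is false if $nJ<10^{-5}$. ∎

For $m\ge\Gamma$, the two propositions give
$$\frac{10^{-5}}{J\big(200\,m^p(p\ln m)^2\big)}\le n^*(m,p)\le\left\lceil\frac{3000}{J\big((m/\Gamma)^p\big)}\right\rceil.$$
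The converse holds for all $m\ge2$. The overhead $\Gamma$ is subpolynomial in the unconstrained sample size $1/V(0)$.

**Remark 1.** Proposition 2 also applies to $p$ rounds of $m$-ary messages on a directed ring whose agents remember all messages they have received. Indeed, those messages are part of the state of the parallel simulation in Lemma 4.

## V. Results for the Coin Problem

In this section $P_1$ and $P_0$ are Bernoulli with means $1/2+\epsilon$ and $1/2-\epsilon$. Then $|\xi|=2\epsilon$, so
$$J(w)=4\epsilon^2\min\{1,2\epsilon w\},\qquad\Lambda=\lceil2\log_2(1/\epsilon)\rceil.$$

### A. Fixed order

**Proposition 3 (Coin problem).** For all $p\ge1$ and $n\ge750/\epsilon^2$,
$$\Big|s^*(n,p)-\frac1p\Big(\log_2\frac1{n\epsilon^3}\Big)_+\Big|\le C\big(\sqrt{\Lambda/p}+\log_2\Lambda\big).$$

*Proof.* For the upper bound, apply Proposition 1 with $w=\max\{1,375/(n\epsilon^3)\}$. The lower bound is immediate if $m^p\ge\epsilon^{-3}$. Otherwise $p\ln m\le C\Lambda$, and Proposition 2 gives $m^p\ge c/(n\epsilon^3\Lambda^2)$. ∎

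Taking $\epsilon=n^{-\beta}$ gives the formula in the abstract. Thus no constant number of passes moves the threshold $\beta=1/3$ of [8], while above the threshold the number of bits is divided by $p$ to first order.

### B. Majority

The same lemmas identify the constant in the lower bound of [10].

**Proposition 4 (Majority).** Let $n$ be odd and large. Computing the majority of $n$ uniform signs with probability at least $0.99$ in $p$ passes requires, and can be done with,
$$\frac{\log_2n}{2p}\pm O(\log\log n)\quad\text{bits}.$$

*Proof.* Fix the random string, let $S$ be the sum of the signs, and let $f\in\{-1,1\}$ be the output. The bound $\mathbb ES^4\le3n^2$ and Hölder's inequality give $\mathbb E|S|\ge\sqrt{n/3}$. By Cauchy–Schwarz,
$$\mathbb E[fS]\ge\mathbb E|S|-2\sqrt{0.01n}\ge0.37\sqrt n.$$
If $m^p\le\sqrt n$, Lemma 4 with $\zeta(x)=x$ and $b=\kappa=1$ then forces $m^p\ge c\sqrt n/\ln^2n$.

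For the upper bound, which follows [11], we may assume $p\le\log_2n$. Run Algorithm 1 on the signs, with primes between $10^6p$ and $Cp^2n^{1/(2p)}$ whose product is $Q\ge100\sqrt n$. Use $\lambda=\lfloor Q/(100\sqrt n)\rfloor$, and output the sign of the final phase in $(-1/2,1/2]$. With probability above $0.99$ we have $10^{-3}\le|S|/\sqrt n\le20$. In that case $|\lambda S/Q|\in[5\cdot10^{-6},0.2]$, while the rounding error is below $10^{-6}$. ∎

### C. Reshuffled data

Multi-epoch training often draws a new order for each epoch [15]. We therefore replace Assumption 3 by an independent uniform permutation before each pass. The test sees the values in their new order, but not their original indices. Write $s^{\rm sh}(n,p)$ for the resulting memory complexity.

**Proposition 5 (Reshuffling).** Fix $\beta\in(1/3,1/2)$ and let $\epsilon=n^{-\beta}$. For all sufficiently large $n$ and all $p\le\log_2n/\log_2\log_2n$,
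$$c\min\{3\beta-1,1/p\}\log_2n\le s^{\rm sh}(n,p)\le C\min\{3\beta-1,1/p\}\log_2n,$$
where $c$ and $C$ do not depend on $\beta$.

*Proof.* For the upper bound, one pass needs $(3\beta-1+o(1))\log_2n$ bits by Proposition 3. Alternatively, apply Lemma 1 with $Y=X_i$ and $N=Q_0=n$. The total does not depend on the order, so $Cp^2n^{1/p}$ states suffice.

For the lower bound, fix a deterministic test with
$$2\le m\le n^{c_*\min\{3\beta-1,1/p\}},$$
where $c_*\le1/8$ is a small universal constant. We use the circle method to show that each pass essentially sees only residues of the total $S=\sum_iX_i$.

Throughout, $\mathsf P$ denotes a factor bounded by $(m\ln n)^C$. Put $\tau_0=m^2\ln n/\sqrt n$. Let $\mathcal F\subset\mathbb R/2\pi\mathbb Z$ consist of the frequencies $2\pi a/q$ with integers $a$ and $1\le q\le m$. There are at most $m^2$ of them. They are at least $2\pi/m^2$ apart, so the arcs of radius $\tau_0$ around them are disjoint.

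Fix one pass, and let $U(x)$ be its zero-one transition matrix on input $x$. Define
$$K(s)=\mathbb E[U\mid S=s],\qquad\Phi_\theta(\omega)=\mathbb E_\theta[Ue^{\mathrm i\omega S}],\qquad\chi(\tau)=1-\theta+\theta e^{\mathrm i\tau}.$$
Here $\mathbb E_\theta$ refers to i.i.d. Bernoulli$(\theta)$ inputs with $|\theta-1/2|\le2\epsilon$. The matrix $K(s)$ does not depend on $\theta$.

*Step 1: frequencies far from $\mathcal F$.* Consider a window of $16m^2$ inputs and any starting state. By Stirling's formula, there are $m+1$ consecutive values of the window sum, each of probability at least $c/m$. Each occurs together with some final state with probability at least $c/m^2$. Two of these values share that state, and they differ by some $q$ with $1\le q\le m$.

In the window's analogue of $\Phi_\theta(\omega)$, the corresponding absolute row sum is therefore at most
$$1-\frac c{m^2}\big(2-|1+e^{\mathrm iq\omega}|\big)\le1-\frac c{m^2}\operatorname{dist}(\omega,\mathcal F)^2.$$
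Multiplying over the windows gives
$$\|\Phi_\theta(\omega)\|\le e^{-c\ln^2n}\quad\text{whenever }\operatorname{dist}(\omega,\mathcal F)\ge\tau_0. \tag{7}$$

*Step 2: frequencies near $\mathcal F$.* Fix $\omega=2\pi a/q\in\mathcal F$. Augment the state with the running sum modulo $q$, which gives at most $m^2$ states. For a segment of length $\ell$ with augmented transition matrix $\tilde U$, define the matrix polynomial
$$A(z)=\sum_{x\in\{0,1\}^\ell}\tilde U(x)\,z^{|x|}(1-z)^{\ell-|x|},$$
where $|x|$ is the number of ones. Apply Lemma 4 with one pass, $\zeta(x)=(x-z)/(z(1-z))$, and arbitrary signs on the final states. This gives
$$\|A'(z)\|\le Cm^2\ell^{1/3}\quad\text{for real }z\in[1/4,3/4]. \tag{8}$$
The matrix $\Phi_\theta(\omega)$ is obtained from the augmented matrix of the whole pass by starting at residue zero and summing over final residues with unimodular weights. This operation does not increase the norm. Hence (8) with $\ell=n$ implies
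$$\|\Phi_\theta(\omega)-\Phi_{1/2}(\omega)\|\le\mathsf P\epsilon n^{1/3}. \tag{9}$$

Now let $\ell\le\tau_0^{-2}$. On the complex disc $|z-\theta|\le\tau_0$,
$$\|A(z)\|\le(|z|+|1-z|)^\ell\le e^{4\ell(\operatorname{Im}z)^2}\le e^4.$$
On its real diameter, (8) gives $\|A(z)-A(\theta)\|\le Cm^2\tau_0^{1/3}$.

We use the following case of the two-constants theorem [16]. If a polynomial is bounded by $B$ on a disc and by $\delta\le B$ on a diameter, then it is bounded by $\delta^{1/3}B^{2/3}$ on the concentric disc of half the radius. Indeed, at such points the harmonic measure of the diameter, relative to the half-disc, is at least $1-\frac4\pi\arctan\frac12>\frac13$. Applying this to every unimodular combination of the entries of a row yields
$$\|A(z)-A(\theta)\|\le\mathsf Pn^{-1/18}\quad\text{for }|z-\theta|\le\tau_0/2.$$

For $|\tau|\le\tau_0$, the point $z_\tau=\theta e^{\mathrm i\tau}/\chi(\tau)$ lies in this smaller disc, and
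$$\mathbb E_\theta[\tilde Ue^{\mathrm i\tau|x|}]=\chi(\tau)^\ell A(z_\tau).$$
Both this matrix and $\chi(\tau)^\ell A(\theta)$ have norm at most one. Split the pass into at most $\mathsf P$ such segments and telescope the product to obtain
$$\|\Phi_\theta(\omega+\tau)-\chi(\tau)^n\Phi_\theta(\omega)\|\le\mathsf Pn^{-1/18}. \tag{10}$$

*Step 3: inversion.* Let $|s-n/2|\le2\epsilon n$ and take $\theta=s/n$. Then $\Pr_\theta(S=s)\ge c/\sqrt n$, and
$$K(s)\Pr\nolimits_\theta(S=s)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi_\theta(\omega)e^{-\mathrm i\omega s}\,d\omega.$$
Since $|\chi(\tau)|\le e^{-c\tau^2}$ on $[-\pi,\pi]$, we also have
$$\frac1{2\pi}\int_{-\tau_0}^{\tau_0}\chi(\tau)^ne^{-\mathrm i\tau s}\,d\tau=\Pr\nolimits_\theta(S=s)+O(1/n).$$
Use (10) on the arcs around $\mathcal F$, whose total length is at most $\mathsf P/\sqrt n$, and use (7) elsewhere. Together with (9), this gives
$$\Big\|K(s)-\sum_{\omega\in\mathcal F}\Phi_{1/2}(\omega)e^{-\mathrm i\omega s}\Big\|\le\mathsf P\big(n^{-1/18}+\epsilon n^{1/3}\big)\le\mathsf Pn^{-(3\beta-1)/9}. \tag{11}$$
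For a sufficiently small universal $c_*$, the right side is $o(1/p)$.

*Step 4: combining the passes.* Given $S=s$, the passes read independent uniform strings with $s$ ones. The conditional probability of output $1$ is therefore a sum of entries in one row of the product of the $p$ matrices $K(s)$.

Replace each factor by its approximation in (11). The result is a trigonometric polynomial $\Psi(s)$, within $o(1)$ of that probability for $|s-n/2|\le2\epsilon n$. It has at most $m^{2p}\le\sqrt n$ terms, each with a coefficient of modulus at most one. By Hoeffding's inequality, the remaining values of $s$ have probability at most $2e^{-2n^{1-2\beta}}$ under either hypothesis. The advantage is thus $\mathbb E_1\Psi(S)-\mathbb E_0\Psi(S)+o(1)$.

Every frequency of $\Psi$ is $2\pi$ times a rational with denominator at most $m^p$. A term whose frequency is nonzero modulo $2\pi$ has expectation of modulus at most $e^{-cn/m^{2p}}\le e^{-c\sqrt n}$ under either hypothesis. The constant terms cancel. Hence the advantage is $o(1)$, and the test is not successful. ∎

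For example, fix a large $p$ and take $3\beta-1=1/p$. With a fixed order, $(1+o(1))p^{-2}\log_2n$ bits suffice. With reshuffling, $\Theta(p^{-1}\log n)$ bits are needed, which is the same order as for a single pass.

## VI. Conclusions and Future Directions

We determined how samples, memory and passes trade off in binary hypothesis testing with constant error. When the data are replayed in a fixed order, $p$ passes divide the number of memory bits by $p$, up to an additive overhead and a constant factor in the sample size. For coins, reshuffling can remove this saving altogether, up to a constant factor.

We do not know whether the overhead $\Gamma$ is necessary, and the constants in Proposition 5 do not match. Sharp bounds for exponentially small errors, and for passes in different orders chosen by the learner, also remain open.

## References

[1] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, 1969.

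[2] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, 1970.

[3] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inf. Theory*, 2008.

[4] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[5] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," *FOCS*, 2010.

[6] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," *CCC*, 2013.

[7] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," *FOCS*, 2020.

[8] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," *FOCS*, 2021; ECCC TR21-083.

[9] X. Lyu, A. Tal, H. Wu, and J. Yang, "Tight time-space lower bounds for constant-pass learning," *FOCS*, 2023.

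[10] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," *STOC*, 2024.

[11] R. K. Sinha and J. S. Thathachar, "Efficient oblivious branching programs for threshold and mod functions," *J. Comput. Syst. Sci.*, 1997.

[12] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, 1984.

[13] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory*, 2024.

[14] R. Impagliazzo, C. Moore, and A. Russell, "An entropic proof of Chang's inequality," *SIAM J. Discrete Math.*, 2014.

[15] I. Safran and O. Shamir, "How good is SGD with random shuffling?" *COLT*, 2020.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
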